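# An Exact Smoothness Criterion for Microscopic Decoupling of Binary CDMA with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica analysis of Nakamura and Tanaka predicts that a fixed group of inputs of a large linear vector channel sees independent scalar Gaussian channels, provided that the true and postulated channel laws are once and twice differentiable. We determine how far this proviso can be relaxed for CDMA with binary chips, equal-power binary interferers, matched detection, and bounded additive noise with square-integrable density $f$. We assume that the replica potential has a unique minimizer, with overlap less than one. The macroscopic prediction is then always correct. The microscopic prediction holds for all finite-alphabet groups if and only if $\hat f(\omega)=o(1/\omega)$. When $\hat f(\omega)=O(1/\omega)$, as for uniform noise, we find the correct asymptotic law, which contains an additional Gaussian channel. A separate example, with Gaussian noise and a mismatched detector, shows that the scalar-channel description can fail when the postulated law has uniform Hölder smoothness of every order below two.

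## I. Introduction

Replica calculations for code-division multiple access (CDMA) [1], [2] describe a large random channel by a bank of scalar Gaussian channels. This *decoupling principle* originally concerned *macroscopic* quantities, that is, averages over many users. Nakamura and Tanaka [3] refined the calculation and concluded that it also holds *microscopically*, for finitely many inputs with a prior of their own. Their analysis allows binary chips. As a simplification, it takes the true channel law to be once differentiable and the postulated law twice differentiable.

For macroscopic quantities under matched detection, such smoothness is known to be unnecessary. Following results for Gaussian noise such as [5], Barbier et al. [4] proved the replica formulas for a class of channels that includes discontinuous ones. The rigorous microscopic results that we know of concern smooth models. The closest is that of Sáenz and Sur [6], for Gaussian matrices, smooth log-concave likelihoods and strongly log-concave priors; see also [7] for Gaussian noise. One might expect smoothness to be as dispensable for one user as it is for the average.

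In this paper we show that it is not, and we find the exact condition for the binary system specified in Section II. There the interference lies on a lattice with spacing of order $N^{-1/2}$, where $N$ is the number of chips. Reducing the outputs modulo this lattice removes the interference. As in dithered quantization [8], what survives the noise is governed by its characteristic function $\hat f$ at the dual frequencies, which are of order $\sqrt N$. A user whose symbols are off the lattice thus gains a signal-to-noise ratio (SNR) of order $N|\hat f|^2$. The main work is to compute this gain in the borderline case and to prove that nothing else is gained.

## II. Linear Vector Channel

There are $K=K(N)$ inputs, with $K/N\to\beta\in(0,\infty)$. Write $x_0\in\mathbb R^L$ for the first $L$ of them and $\xi_0$ for the remaining $M=K-L$. The outputs are

$$y_\mu=\frac{a_\mu^Tx_0+h_\mu^T\xi_0}{\sqrt N}+w_\mu,\qquad \mu=1,\dots,N.\tag{1}$$

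Let $(x,\xi)$ be drawn from the posterior. We study the joint law $\mathcal P_N$ of $(x_0,x)$, averaged over the chips.

Let $f$ be the noise density and $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$. Write $\varphi_v$ for the centered Gaussian density of variance $v$, $\mathcal H$ for differential entropy, and $I_{\rm b}(r)$ for the mutual information of a Gaussian channel with uniform $\pm1$ input and SNR $r$. Put

$$\psi(v)=\mathcal H(f*\varphi_v)-\mathcal H(f),\qquad \Theta(q)=\sup_{r\ge0}\Big[I_{\rm b}(r)-\frac{r(1-q)}2\Big],$$

$$\iota(\alpha)=\min_{0\le q\le1}\big\{\alpha\,\psi(\beta(1-q))+\beta\,\Theta(q)\big\}.\tag{2}$$

Our assumptions are as follows.

- **Chips.** The entries of $a_\mu$ and $h_\mu$ are independent, uniform on $\{\pm1\}$, and known to the detector.
- **Inputs.** $\xi_0$ is uniform on $\{\pm1\}^M$. The vector $x_0$ is independent of it and has a fixed prior $P^L$ with finite support.
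- **Noise.** The $w_\mu$ are i.i.d., and $f\in L^2$ vanishes outside $[-A,A]$. The detector uses the true priors and the true $f$.
- **Regularity.** For $\alpha=1$ the minimizer $q$ in (2) is unique, and $q<1$.

Regularity is compatible with every noise shape. Let the noise be $\sqrt\beta$ times a fixed variable, so that the first term in (2) does not depend on $\beta$. The minimum is then concave in $\beta$, and $\Theta$ is strictly increasing, so the minimizer is unique for all but countably many $\beta$. It is less than one for large $\beta$, since $\Theta(0)=0$ and $\Theta(1)=\log2$.

Set

$$v=\beta(1-q),\qquad \bar\rho=f*\varphi_v,\qquad E=\int\frac{\bar\rho'(y)^2}{\bar\rho(y)}\,dy.$$

By the de Bruijn and I-MMSE identities, stationarity in (2) says that $1-q$ is the minimum mean squared error of a uniform $\pm1$ input at SNR $E$. Let $\mathcal P_E$ be the joint law of $x_0$ and a posterior sample given $\sqrt E\,x_0+\zeta$. Here and below $\zeta$ is a standard Gaussian vector. In the present setting, Claim 1 of [3] reads $\mathcal P_N\to\mathcal P_E$.

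## III. Main Results

**Theorem 1.** *Under the assumptions of Section II, the following hold.*

*(a) The overlap $\xi_0^T\xi/M$ converges to $q$ in probability. Hence the empirical law of the pairs $(\xi_{0k},\xi_k)$ converges to the scalar-channel prediction.*

*(b) $\mathcal P_N\to\mathcal P_E$ for every $L$ and every finitely supported $P^L$ if and only if*

$$\lim_{\omega\to\infty}\omega\hat f(\omega)=0.\tag{3}$$

*If (3) fails, convergence already fails for $L=1$ and $x_0$ uniform on $\{\pm\frac12\}$.*

*(c) If $\omega\hat f(\omega)$ is unbounded, then for that user $\mathcal P_N(x=x_0)\to1$ along a subsequence.*

The next theorem gives the law in the borderline case. Let $b_0\in\{0,1\}$ be the parity of the number of negative entries of $\xi_0$, and let $s_0=(x_0,b_0)$. Put

$$\Omega=\frac{\pi\sqrt N}2,\qquad f_j(t)=f(t)e^{ij\Omega t},\qquad \gamma_j=N\int\frac{|f_j*\varphi_v|^2}{\bar\rho}\,dy.$$

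For $s=(x,b)$ and $s'=(x',b')$ define

$$\mathcal K(s,s')=E\,x^Tx'+\sum_{j\ne0}\gamma_j(-1)^{j(b-b')}\prod_{k=1}^L\cos\frac{j\pi(x_k-x_k')}2.\tag{4}$$

Each term is a positive semidefinite kernel.

**Theorem 2.** *Assume, in addition to Section II, that $\omega\hat f(\omega)$ is bounded, as holds whenever $f$ has bounded variation. Then $\gamma_j\le C/j^2$ uniformly in $N$. Choose vectors $\Psi_s$ with Gram matrix $\mathcal K$, and let $\mathcal P_N^G$ be the joint law of $x_0$ and a posterior sample of it given $z=\Psi_{s_0}+\zeta$. Then $\mathcal P_N-\mathcal P_N^G\to0$.*

If all tagged symbols are $\pm1$, the sum in (4) involves only the parity of all $K$ inputs. This parity is independent of $x_0$, so these users still decouple. For other alphabets the sum can tie users together. For two users with symbols $\pm\frac12$, the terms $j=\pm2$ represent a noisy observation of the product $x_{01}x_{02}$.

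The following examples assume regularity, which can be arranged by scaling as in Section II.

1. **Uniform noise.** A user with equiprobable symbols $\pm\varepsilon$, $0<\varepsilon<1$, is predicted to have SNR $E\varepsilon^2$. Its mean squared error is in fact asymptotically no larger than at SNR $E\varepsilon$.
2. **Uniform noise with echoes.** Let $w$ be a multiple of $u+\sum_{k\ge1}\pm\vartheta^{-k}$, with $u$ uniform on $[-1,1]$, independent fair signs, and $\vartheta>1$. Microscopic decoupling fails exactly when $\vartheta$ is a Pisot number other than $2$. It holds for $\vartheta=3/2$ and fails for the golden ratio.
3. **One derivative.** Absolute continuity of $f$ on $\mathbb R$ suffices for (3). However, there is an everywhere differentiable $f$, Hölder continuous of every order below one, to which Theorem 1(c) applies.

A matched detector thus needs about one derivative. The second derivative required in [3] matters under mismatch. To show this, keep the chips and interferers of Section II, but take standard Gaussian noise, $L=1$, and $x_0$ uniform on $\{0,1\}$. The detector uses the true priors. It believes that each output carries a flag, raised with probability $1-e^{-\theta(y,u)}$, where $u$ is the noiseless output. The true channel never raises the flag, so the detector's likelihood is $\rho(y|u)=e^{-\theta(y,u)}\varphi_1(y-u)$.

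**Theorem 3.** *In this model, if $\partial_u\theta$ and $\partial_u^2\theta$ are bounded, then the posterior log-odds of $x$ are bounded in probability. On the other hand, for every $\epsilon>0$ there is a $\theta$ with $0\le\theta\le\epsilon$ such that:*

- *$\theta(y,\cdot)$ is analytic for each $y$;*
- *$\partial_u\theta$ is bounded, and is Hölder continuous in $u$ of every order below one, uniformly in $y$;*
- *along a subsequence, $x=0$ with probability tending to one, whichever symbol was sent.*

The scalar-channel formula of [3] gives both symbols positive probability for all finite parameter values, so it cannot describe this detector. We do not verify replica symmetry in this last example.

## IV. Derivation of the Theorems

Constants $C,c>0$ do not depend on $N$, which is taken large. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. Expectation is denoted by $\mathsf E$.

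### A. Interpolation

We replace the rows of (1) one at a time, following Lindeberg's method (see [10] for its use in CDMA). We need three kinds of rows, each with fresh chips and noise.

- A *plain row* is $(h,y)$ with $y=h^T\xi_0/\sqrt N+w$.
- An *A-row* is $(a,h,y)$ as in (1).
- A *B-row* is $(h,y,z)$ with $y=(h^T\xi_0+\tau)/\sqrt N+w$ and $z=\Psi_{s_0}/\sqrt N+\zeta$. The dither $\tau$ is uniform on $[-2,2]$ and is not observed.

B-rows are used only under the hypothesis of Theorem 2. The $\Psi_s$ are then bounded, by the deterministic estimate (12) below. A *hybrid* $\mathcal D$ consists of $N-1$ or $N$ rows of types A and B. All limits will hold along every sequence of hybrids, and hence uniformly over hybrids.

### B. Replica symmetry

For any data $\mathcal D$, let $p^{\mathcal D}$ be the conditional density of the output of a fresh plain row, given $\mathcal D$ and that row's chips $h$.

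**Lemma 1.** *Let $\mathcal D$ be a hybrid and $\bar u=h^T\mathsf E[\xi_0|\mathcal D]/\sqrt N$.*

*(a) $\mathsf E\|p^{(\mathcal D,s_0)}-\bar\rho(\cdot-\bar u)\|_1\to0$.*

*(b) The overlap of two independent samples from $P(\xi|\mathcal D)$ tends to $q$ in probability.*

*(c) For some $\eta>0$, two independent samples from $P(\xi|\mathcal D,s_0)$ lie within Hamming distance $\eta N$ with negligible probability.*

*Proof.* The use of first and second differences of mutual information below is taken from Reeves and Pfister [5].

Put $J(\mathcal D)=\mathsf E\mathcal H(p^{\mathcal D})-\mathcal H(f)$. For nested data $\mathcal D\subset\mathcal D'$, Pinsker's inequality gives

$$\mathsf E\|p^{\mathcal D}-p^{\mathcal D'}\|_1^2\le2\,[J(\mathcal D)-J(\mathcal D')].\tag{5}$$

Densities $p,p'$ with $L^2$ norm at most $\|f\|_2$ satisfy

$$|\mathcal H(p)-\mathcal H(p')|^2\le C\|p-p'\|_1\int(1+y^2)(p+p'),\qquad \int p|\log p|^k\le C_k\int(1+y^2)p.\tag{6}$$

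These follow by Cauchy–Schwarz from $|a\log a-b\log b|^2\le C(a-b)(\sqrt a+a^2)$ for $a\ge b\ge0$, and from $a|\log a|^k\le C_k(\sqrt a+a^2)$. All moments of the outputs are bounded uniformly in $N$. Thus closeness of their conditional densities in mean $L^1$ distance implies closeness of conditional entropies and moments.

*Step 1: mutual information.* Let $\mathcal F_n$ consist of $n$ plain rows, and let $I_n=I(\xi_0;\mathcal F_n)$. We use the following case of [4, Theorem 1]. If the gain $1/\sqrt N$ is replaced by $\sqrt{\beta/M}$, and $f$ by $f*\varphi_\Delta$ with $\Delta>0$, then $I_n/N$ converges to the corresponding expression (2) as $n/N\to\alpha$.

Adding Gaussian noise of variance $\Delta$ lowers $I_n$ by at most $n\psi(\Delta)$, and changes (2) by at most $\alpha\psi(\Delta)$. The output with one gain and this extra noise is the sum of the output with the other gain and an observation with Gaussian noise. That observation carries information at most $n(\sqrt{M/N}-\sqrt\beta)^2/(2\Delta)=o(N)$. Since $\psi(\Delta)\to0$ as $\Delta\to0$ by (6), we obtain, for our model,

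$$I_n/N\to\iota(\alpha)\quad\text{whenever } n/N\to\alpha.\tag{7}$$

Uniqueness of the minimizer gives $\iota'(1)=\psi(v)>0$. Mutual information is concave in the number of conditionally i.i.d. observations, so

$$J(\mathcal F_n)=I_{n+1}-I_n\to\psi(v)\quad\text{whenever } n/N\to1.\tag{8}$$

*Step 2: Gaussian shape.* Let $n\in\{N-1,N\}$. Let $\bar\xi$ and $\Sigma$ be the mean and covariance of $\xi_0$ given $\mathcal F_n$, and put $V=\operatorname{tr}\Sigma/N$.

The difference $J(\mathcal F_n)-J(\mathcal F_{n+1})$ tends to zero. It equals the conditional mutual information between two fresh outputs. Their conditional covariance $h^T\Sigma h'/N$ therefore tends to zero in $L^2$, which means that $\mathsf E\|\Sigma\|_F^2=o(N^2)$.

Consequently, two centered posterior samples have inner product $o(N)$ in probability. Each has squared norm $NV+o(N)$, because $\|\xi-\bar\xi\|^2$ has conditional variance $4\bar\xi^T\Sigma\bar\xi$. Expanding the square and averaging over $h$ now gives, for each $\omega$,

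$$\mathsf E\Big|\big\langle e^{i\omega h^T(\xi-\bar\xi)/\sqrt N}\big\rangle-e^{-V\omega^2/2}\Big|^2\to0,$$

where the brackets denote the posterior average. Plancherel's theorem and the bounded second moments yield

$$\mathsf E\big\|p^{\mathcal F_n}-(f*\varphi_V)(\cdot-h^T\bar\xi/\sqrt N)\big\|_1\to0.\tag{9}$$

*Step 3: the variance is asymptotically deterministic.* Let $\Lambda_l=\log P(\xi_0|\mathcal F_l)$. Then $\mathsf E\Lambda_l=I_l-M\log2$, and

$$\Lambda_{l+1}-\Lambda_l=\log f(w_{l+1})-\log p^{\mathcal F_l}(y_{l+1})$$

has bounded moments of all orders by (6). Moreover, $\Lambda_l$ is a symmetric function of the i.i.d. pairs $((h_{\mu k}\xi_{0k})_k,w_\mu)$. Deleting one pair changes it by a variable distributed as $\Lambda_l-\Lambda_{l-1}$. Burkholder's inequality for the Doob martingale gives

$$\mathsf E|\Lambda_l-\mathsf E\Lambda_l|^k\le C_k\,l^{k/2}.\tag{10}$$

Take $n'=n+\lceil N^{3/4}\rceil$. By (8) and (10), $(\Lambda_{n'}-\Lambda_n)/(n'-n)\to\psi(v)$ in probability. By the laws of large numbers for i.i.d. variables and martingale differences, the same ratio is within $o(1)$ of the average of $\mathsf E_h\mathcal H(p^{\mathcal F_l})-\mathcal H(f)$ over $n\le l<n'$. By (5), (6), (8) and (9), this average is $\psi(V)+o(1)$. As $\psi$ is continuous and strictly increasing, $V\to v$ in probability.

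*Step 4: hybrids.* Let $\mathcal D^*$ consist of $\mathcal D$, $s_0$ and the dithers. It determines the plain rows $\mathcal F_n$ with the same chips and noise. The law of $\xi_0$ given $\mathcal D^*$ is its law given $(\mathcal F_n,b_0)$. One extra bit does not affect (7), so the argument for (8) gives $J(\mathcal D^*)\to\psi(v)$.

Let $\tilde f$ be the density of $w+\tau/\sqrt N$. For any $n=O(N)$ rows of types A and B, revealing $s_0$ and the dithers adds at most $C+n[\mathcal H(\tilde f)-\mathcal H(f)]=o(N)$ to the information about $(x_0,\xi_0)$. So (7) holds for such rows too.

Apply concavity in the number of rows of the type that is in the majority in $\mathcal D$. One more row of this type carries information $\psi(v)+o(1)$. By (6) and continuity of translation in $L^1$, this information is also $J(\mathcal D)+o(1)$; the vector $z$ in a B-row contributes only $O(1/N)$. Hence $J(\mathcal D)\to\psi(v)$.

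By (5) and (9), both $p^{\mathcal D}$ and $p^{(\mathcal D,s_0)}$ are close to $\bar\rho(\cdot-h^T\bar\xi/\sqrt N)$. Comparing means gives $\bar u-h^T\bar\xi/\sqrt N\to0$, which proves (a).

Comparing variances gives $h^T\Sigma'h/N\to v$ in $L^2$, where $\Sigma'=\operatorname{Cov}(\xi_0|\mathcal D)$. Averaging the square over $h$ shows that $\operatorname{tr}\Sigma'/N\to v$ and $\|\Sigma'\|_F/N\to0$. The inner product of two samples has conditional mean $M-\operatorname{tr}\Sigma'$ and conditional variance at most $2M\|\Sigma'\|_F+\|\Sigma'\|_F^2$. This proves (b).

*Step 5: small balls.* Since $\iota'(1)>0$, we have $-\mathsf E\Lambda_n\ge I_{2N}-I_n\ge3cN$ for some $c>0$. By (10), $\Lambda_n\le-2cN$ outside a negligible event. Conditioning on $\mathcal D^*$ gives

$$\mathsf E\big[P(\xi_0|\mathcal D,s_0)e^{-\Lambda_n}\big]\le\mathsf E\big[1/P(b_0|\mathcal F_n)\big]\le2.$$

So the atoms of $P(\cdot|\mathcal D,s_0)$ larger than $e^{-cN}$ have negligible expected total mass. Choose $\eta$ so that a Hamming ball of radius $\eta N$ has at most $e^{cN/2}$ points. This proves (c). ∎

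Given the data, $\xi_0$ is itself a posterior sample, so Lemma 1(b) proves the overlap statement of Theorem 1(a). The statement on the empirical law follows because $\xi_0$ and $\xi$ are each uniformly distributed.

### C. Two analytic estimates

Throughout Sections IV-C to IV-F, $\omega\hat f(\omega)$ is bounded. For smooth $g$ put

$$[g]_y=\max_{0\le k\le5}\ \sup_{|u-y|\le A+2}|g^{(k)}(u)|.$$

Let $j\ne0$, $k\le2$ and $|y'-y|\le3/2$. Multiply $t\mapsto g^{(k)}(y'-t)$ by a smooth cutoff that equals one on $[-A,A]$ and is supported in $[-A-\frac12,A+\frac12]$. Parseval's identity gives

$$|(f_j*g)^{(k)}(y')|\le C[g]_y\int\frac{|\hat f(j\Omega+\omega)|}{(1+|\omega|)^3}\,d\omega\le\frac{C[g]_y}{|j|\sqrt N},\tag{11}$$

because $|\hat f(j\Omega+\omega)|\le C(1+|\omega|)/(|j|\Omega)$.

We have $\bar\rho(y)\ge\varphi_v(|y|+A)$ and $|\bar\rho'/\bar\rho|\le(|y|+A)/v$. Therefore $B_j=\sqrt N\,(f_j*\varphi_v)/\sqrt{\bar\rho}$ satisfies

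$$|B_j(y)|+|B_j'(y)|\le C|j|^{-1}e^{-cy^2}.\tag{12}$$

In particular $\gamma_j=\int|B_j|^2\le C/j^2$.

Let $t_0=2+\max\|x\|_1$, the maximum being over the support of $P^L$. For a phase $\kappa\in\mathbb R$ and $|t|\le t_0$, define

$$Sg(y)=\sum_{j\in\mathbb Z}e^{ij(\kappa-\Omega y)}(f_j*g)(y),$$

$$\mathcal L^tg(y)=\frac{\sqrt N}4\int_{-2}^2\big[Sg(y-t/\sqrt N)-Sg(y-\tau/\sqrt N)\big]\,d\tau,$$

$$\mathcal L_0^tg(y)=-t(f*g)'(y)+\sqrt N\sum_{j\ne0}e^{ij(\kappa+\pi t/2-\Omega y)}(f_j*g)(y).$$

**Lemma 2.** *The series converge locally in $L^3$. For every unit interval $\mathcal I$ and every $y\in\mathcal I$,*

$$\|\mathcal L_0^tg\|_{L^3(\mathcal I)}+\sqrt N\,\|\mathcal L^tg-\mathcal L_0^tg\|_{L^3(\mathcal I)}\le C[g]_y.$$

*Proof.* For functions $d_j\in C^1(\mathcal I)$ we have

$$\Big\|\sum_je^{-ij\Omega y}d_j(y)\Big\|_{L^3(\mathcal I)}\le C\Big(\sum_j\|d_j\|_{C^1(\mathcal I)}^{3/2}\Big)^{2/3}.$$

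For constant $d_j$ this is the Hausdorff–Young inequality. In general, write $d_j$ as its initial value plus the integral of its derivative, and use Minkowski's inequality. Together with (11), this gives convergence and the bound on $\mathcal L_0^tg$.

In $\mathcal L^tg$, the term $j=0$ equals $-t(f*g)'+O([g]_y/\sqrt N)$. In each other term, drop the shifts from the argument of $f_j*g$. By (11), this changes the coefficient of $e^{-ij\Omega y}$ by $O([g]_y/(|j|\sqrt N))$ in $C^1$. What remains is $\mathcal L_0^tg$, since $\int_{-2}^2e^{ij\pi\tau/2}d\tau=0$. ∎

The second estimate will control division by small densities.

**Lemma 3.** *There is an $r>0$, depending only on $f$ and $A$, with the following property. If $g$ is entire, real on $\mathbb R$, and bounded by $\mathcal M$ on $|\operatorname{Im}z|\le r$, then for all $y$*

$$[g]_y\le C\mathcal M^{1/10}\big((f*|g|)(y)\big)^{9/10}.$$

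*Proof.* Take $y=0$ and $\mathcal I=[-A-2,A+2]$. We use two classical inequalities for a real polynomial $\Pi$ of degree less than $n$ [11]. Remez's inequality gives $\sup_{\mathcal I}|\Pi|\le(4|\mathcal I|/|B|)^n\sup_B|\Pi|$ for measurable $B\subset\mathcal I$. Markov's inequality gives $\sup_{\mathcal I}|\Pi'|\le(2n^2/|\mathcal I|)\sup_{\mathcal I}|\Pi|$.

For some $c>0$ the set $\{t:f(-t)\ge c\}$ has positive measure. On at least half of it, $|\Pi|\le C(f*|\Pi|)(0)$. Hence $[\Pi]_0\le C_1^n(f*|\Pi|)(0)$ for some $C_1\ge2$.

Set $r=(A+3)C_1^{10}$, and let $\Pi$ be the Taylor polynomial of $g$ of degree $n-1$. Cauchy's estimates give $[g-\Pi]_0\le C\mathcal MC_1^{-10n}$. Thus

$$[g]_0\le CC_1^n\big[(f*|g|)(0)+\mathcal MC_1^{-10n}\big].$$

Choose the least $n\ge1$ for which the second term in brackets is at most the first. If there is none, let $n\to\infty$. ∎

### D. Average over a fresh row

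Let $\mathcal D$ be a hybrid with $N-1$ rows, and put $\nu_s=P(s_0=s|\mathcal D)$. For fresh chips $h$, let $\lambda_s$ be the law of $h^T\xi/\sqrt N$ under $P(\xi|\mathcal D,s)$. Terms with $\nu_s=0$ are read as zero. Define

$$p_s=f*\lambda_s,\qquad \tilde p_s(y)=\frac14\int_{-2}^2p_s(y-\tau/\sqrt N)\,d\tau,$$

$$U_s^t(y)=\sqrt N\,\nu_s\big[p_s(y-t/\sqrt N)-\tilde p_s(y)\big],\qquad Q_s=\nu_s\tilde p_s+N^{-3},\qquad Z=\sum_sQ_s.$$

Integrals involving $Q$ or $Z$ run over $[-N,N]$, which contains the supports of all these densities. For $s=(x,b)$ we use the phase $\kappa=\pi(\sum_kh_k+2b)/2$, and we set

$$\ell_b^t=\frac{\mathcal L_0^t[\varphi_v(\cdot-\bar u)]}{\sqrt{\bar\rho(\cdot-\bar u)}}.$$

For vectors indexed by $s$, $\|\cdot\|$ denotes the $\ell^1$ norm.

**Lemma 4.** *Uniformly in $|t|\le t_0$,*

$$\mathsf E\int\frac{|U_s^t|^3}{Z^2}\le C,\qquad \mathsf E\int\Big\|\frac QZ-\nu\Big\|^3Z\to0,\qquad \mathsf E\int\Big(\frac{U_s^t}{\sqrt Z}-\nu_s\ell_b^t\Big)^2\to0.$$

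*Proof.* Write $\mathsf E^\sharp X_s=\mathsf E\sum_s\nu_sX_s$. Lemma 1(a) gives

$$\mathsf E^\sharp\|\tilde p_s-\bar\rho(\cdot-\bar u)\|_1\to0.\tag{13}$$

This implies the second assertion, since $\|Q/Z-\nu\|\le2$.

*Step 1: lattice structure.* If $\xi$ has parity $b$, then $h^T\xi\equiv\sum_kh_k+2b\pmod4$. So $\lambda_s$ lives on a lattice of spacing $4/\sqrt N=2\pi/\Omega$, and

$$\hat\lambda_s(\omega+j\Omega)=e^{ij\kappa}\hat\lambda_s(\omega).$$

Also, $\mathsf E_h|\hat\lambda_s(\omega)|^2$ is the mean of $\cos^d(2\omega/\sqrt N)$, where $d$ is the Hamming distance between two samples from $P(\xi|\mathcal D,s)$. By Lemma 1(c),

$$\mathsf E^\sharp|\hat\lambda_s(\omega)|^2\le e^{-2\eta\omega^2}+\epsilon_N\qquad(|\omega|\le\Omega/2),\tag{14}$$

with $\epsilon_N$ negligible. The same bound holds for the third moment, as $|\hat\lambda_s|\le1$.

Put $T=\log N$, and define

$$g_s(u)=\frac1{2\pi}\int_{-T}^T\hat\lambda_s(\omega)e^{-i\omega u}d\omega,\qquad \mathcal M_s=\int_{-T}^T|\hat\lambda_s|e^{r|\omega|}d\omega,\qquad e_s=\int_{T<|\omega|\le\Omega/2}|\hat\lambda_s|\,d\omega.$$

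By (14) and Minkowski's inequality, $\mathsf E^\sharp\mathcal M_s^3\le C$ and $\mathsf E^\sharp e_s^3$ is negligible.

The Fourier transform of $R_s=p_s-Sg_s$ is $\hat f\hat\lambda_s$ restricted to frequencies at distance more than $T$ from $\Omega\mathbb Z$. Since $\hat f\in L^{3/2}$, the Hausdorff–Young and Cauchy–Schwarz inequalities and (14) show that $\mathsf E^\sharp\|R_s\|_3^3$ is negligible. Consequently,

$$\mathsf E\|U_s^t-\nu_s\mathcal L^tg_s\|_3^3\quad\text{is negligible.}\tag{15}$$

The entire function $\hat f$ has isolated zeros. Lemma 1(a) therefore gives $\mathsf E^\sharp|\hat\lambda_s(\omega)-e^{i\omega\bar u-v\omega^2/2}|\to0$ for almost every $\omega$. By (14) and dominated convergence,

$$\mathsf E^\sharp\|g_s-\varphi_v(\cdot-\bar u)\|_{C^5(\mathbb R)}^2\to0.\tag{16}$$

Finally, $\tilde p_s=f*\tilde\lambda_s$, where $\tilde\lambda_s(u)$ is $\sqrt N/4$ times the mass of the lattice point nearest to $u$. Fourier inversion on the lattice gives

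$$|\tilde\lambda_s(u)-g_s(u)|\le e_s+\frac2{\sqrt N}\sup_{|u'-u|\le1}|g_s'(u')|.\tag{17}$$

*Step 2: third moment.* By (17), $(f*|g_s|)(y)\le\tilde p_s(y)+e_s+2[g_s]_y/\sqrt N$. Insert this into Lemma 3, and distinguish whether or not the last term dominates. The result is

$$[g_s]_y\le C\mathcal M_s^{1/10}\big(\tilde p_s(y)+e_s\big)^{9/10}+C\mathcal M_sN^{-9/2}.$$

On each unit interval, apply Lemma 2 at a point where $\tilde p_s$ is smallest. Use $Z\ge\nu_s\tilde p_s$ for the term containing $\tilde p_s$, and $Z\ge N^{-3}$ for the other terms and for the error in (15). Summing over the $2N$ intervals gives

$$\mathsf E\int\frac{|U_s^t|^3}{Z^2}\le C\,\mathsf E^\sharp\Big[\mathcal M_s^{3/10}\int\tilde p_s^{\,7/10}\Big]+o(1).$$

This is bounded by Hölder's inequality, because $\int\tilde p_s^{\,7/10}\le C(\int(1+y^2)\tilde p_s)^{7/10}$.

*Step 3: convergence.* By (16) and (17), $Z-\bar\rho(\cdot-\bar u)\to0$ uniformly, in probability. Fix $Y$. Let $\mathcal B=\{|y-\bar u|\le Y\}$ if $Z\ge\bar\rho(\cdot-\bar u)/2$ throughout this interval, and let $\mathcal B$ be empty otherwise. The second case has probability $o(1)$.

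The contribution of $\mathcal B$ to the third assertion tends to zero by (15), (16) and Lemma 2. Outside $\mathcal B$, Hölder's inequality, Step 2 and (13) give

$$\mathsf E\int_{\mathcal B^c}\frac{(U_s^t)^2}Z\le C\Big(\int_{|y|>Y}\bar\rho+o(1)\Big)^{1/3}.$$

Lemma 2 and the lower bound on $\bar\rho$ give $\mathsf E\int_{\mathcal B^c}(\ell_b^t)^2\le Ce^{-cY^2}+o(1)$. Let $N\to\infty$ and then $Y\to\infty$. ∎

### E. Replacement of one row

Let $\phi$ be a polynomial in the posterior probabilities of $s_0$. We show that adding an A-row to $\mathcal D$ and adding a B-row give values of $\mathsf E\phi$ that differ by $o(1/N)$.

Extend $\phi$ to nonnegative vectors by $\Phi(Q)=\|Q\|\,\phi(Q/\|Q\|)$. This function is Lipschitz and homogeneous of degree one. Thus $\nabla^2\Phi(Q)Q=0$, and its derivatives of order $k$ are $O(\|Q\|^{1-k})$. For nonnegative $Q\ne0$ and $Q+\Delta$,

$$\Big|\Phi(Q+\Delta)-\Phi(Q)-\nabla\Phi(Q)^T\Delta-\tfrac12\Delta^T\nabla^2\Phi(Q)\Delta\Big|\le\frac{C\|\Delta\|^3}{\|Q\|^2}.\tag{18}$$

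For $\|\Delta\|\le\|Q\|/2$ this is Taylor's theorem. Otherwise each term on the left obeys the bound separately. Put

$$\Gamma(\nu)=\frac12\sum_{s,s'}\partial_s\partial_{s'}\Phi(\nu)\,\nu_s\nu_{s'}\,\mathcal K(s,s').$$

*Adding a B-row.* Let $\nu'$ be the posterior after observing its part $(h,y)$. Then $\mathsf E\phi(\nu')=\mathsf E\int\Phi(Q)+O(N^{-2})$, and $\mathsf E\|\nu'-\nu\|\to0$ by (13). After observing $z$ as well, the conditional mean of $\phi$ is

$$\mathsf E_\zeta\,\Phi\Big(\big(\nu_s'e^{\Psi_s^T\zeta/\sqrt N-\mathcal K(s,s)/(2N)}\big)_s\Big).$$

By (18), the value of $\mathsf E\phi$ after the B-row is therefore

$$\mathsf E\int\Phi(Q)+\frac{\mathsf E\Gamma(\nu)}N+o(1/N).\tag{19}$$

*Adding an A-row.* Put $t_s=a^Tx$ and $U=(U_s^{t_s})_s$. The value of $\mathsf E\phi$ is

$$\mathsf E\int\Phi(Q+U/\sqrt N)+O(N^{-2}).$$

Expand by (18). The remainder is $O(N^{-3/2})$ by Lemma 4.

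In the quadratic term, write $\nabla^2\Phi(Q)=Z^{-1}\nabla^2\Phi(Q/Z)$. Lemma 4 and Hölder's inequality allow us to replace $Q/Z$ by $\nu$, and then $U_s^t/\sqrt Z$ by $\nu_s\ell_b^t$. Next,

$$\int\ell_b^t\ell_{b'}^{t'}=Ett'+\sum_{j\ne0}\gamma_j\,e^{ij\pi(2b+t-2b'-t')/2}+O(N^{-1/2}).$$

Indeed, by (12) and one integration by parts, the cross term between frequencies $j\ne j'$ is at most $C/[\Omega|j-j'|(1+|j|)(1+|j'|)]$. These bounds sum to $O(1/\Omega)$. With $t=t_s$ and $t'=t_{s'}$, the average of the main terms over $a$ is exactly $\mathcal K(s,s')$. So the quadratic term is $\mathsf E\Gamma(\nu)/N+o(1/N)$.

It remains to treat the linear term. Let $F_s$ be the distribution function of $t_s$ minus that of $\tau$. It is supported in $[-t_0,t_0]$, and $\int F_s=0$ because both variables have mean zero. Define

$$W_s(y)=\int F_s(t)U_s^t(y)\,dt=\sqrt N\,\nu_s\int F_s(t)\,p_s(y-t/\sqrt N)\,dt.$$

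The functions $W_s$ and $Q_s$ are absolutely continuous, with

$$W_s'=\sqrt N\,\mathsf E_aU_s^{t_s},\qquad Q_s'=\tfrac14\big(U_s^{-2}-U_s^{2}\big),$$

where the superscripts are the values $t=\mp2$. Integrating by parts, the linear term equals

$$-\frac1N\,\mathsf E\int\frac{W^T}{\sqrt Z}\,\nabla^2\Phi(Q/Z)\,\frac{Q'}{\sqrt Z}.$$

As before, $Q/Z$ may be replaced by $\nu$. The oscillating part of $\ell_b^t$ has period $4$ in $t$. By Lemma 4, $Q'/\sqrt Z$ is therefore within $o(1)$, in mean square, of the vector $\nu$ times the scalar function $(\bar\rho'/\sqrt{\bar\rho})(\cdot-\bar u)$. Since $\nabla^2\Phi(\nu)\nu=0$ and $W/\sqrt Z$ is bounded in mean square, the linear term is $o(1/N)$.

The A-row thus also gives (19). After $N$ replacements, the values of $\mathsf E\phi$ for $N$ A-rows and for $N$ B-rows differ by $o(1)$. The $N$ vectors $z$ in the B-rows are together equivalent to the single observation $\Psi_{s_0}+\zeta$.

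### F. Removal of the dithered outputs

The parts $(h,y)$ of the B-rows could still carry information on $b_0$. To exclude this, move $L'$ interferers, denoted $\xi^\circ$, into the tagged group, and apply Section IV-E to the enlarged group.

For symbols $\pm1$, the cosine in (4) is $1$ if they agree and $(-1)^j$ otherwise. The enlarged kernel is therefore $\mathcal K(s,s')+E\,\xi^{\circ T}\xi^{\circ\prime}$, where $b$ is again the parity of all $M$ interferers. The law of the posterior in a Gaussian observation depends only on the Gram matrix. Hence, up to $o(1)$, $\mathcal P_N$ is the law obtained by observing $z=\Psi_{s_0}+\zeta$ together with data $\mathcal R$. Here $\mathcal R$ consists of $\sqrt E\,\xi_0^\circ+\zeta'$ and of dithered rows involving only the other $M-L'$ interferers.

Given $b_0$, the data $\mathcal R$ are independent of $(x_0,z)$. The conditional mean $\mathsf E[(-1)^{b_0}|\mathcal R]$ is a product of $L'+1$ independent factors. Of these, $L'$ have mean square $q$, and the last is at most one in absolute value. So the law of $(x_0,z,\mathcal R)$ is within $q^{L'/2}$, in total variation, of the law in which $\mathcal R$ is independent of $(x_0,z)$.

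Each entry of the joint law of $(x_0,x)$ is the mean of a polynomial in the posterior of $x_0$. The homogeneous extension of that polynomial is Lipschitz, so

$$\limsup_{N\to\infty}\|\mathcal P_N-\mathcal P_N^G\|\le Cq^{L'/2},$$

with $C$ independent of $L'$. Letting $L'\to\infty$ proves Theorem 2. ∎

### G. The criterion and the examples

Suppose that (3) holds. Dominated convergence in the integral in (11) gives $\gamma_j\to0$ for each $j\neq0$. By (12), $\mathcal K(s,s')\to E\,x^Tx'$. The law $\mathcal P_N^G$ is continuous in the Gram matrix, so Theorem 2 gives $\mathcal P_N\to\mathcal P_E$.

For the converse, note that the points $\pi\sqrt N$ have spacing $O(1/\omega)$ near $\omega$. Also, the derivative of $\hat f$ tends to zero by the Riemann–Lebesgue lemma. Hence

$$\limsup_{N\to\infty}\pi\sqrt N\,|\hat f(\pi\sqrt N)|=\limsup_{\omega\to\infty}\omega|\hat f(\omega)|.\tag{20}$$

Suppose first that (20) is finite and positive. For equiprobable symbols $\pm\varepsilon$, the first term and the even terms of (4) form, up to a constant kernel, a binary Gaussian channel with SNR

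$$E\varepsilon^2+2\sum_{k\ge1}\gamma_{2k}\sin^2(k\pi\varepsilon).\tag{21}$$

The odd terms represent a further observation. Now $\mathsf E[x_0x]$ equals $\varepsilon^2$ minus the minimum mean squared error. It cannot decrease with further observations, and it is strictly increasing in the SNR. Cauchy–Schwarz gives $\gamma_2\ge N|\hat f(\pi\sqrt N)|^2$. For $\varepsilon=\frac12$, (21) therefore exceeds $E/4$ by a fixed amount along a subsequence. By Theorem 2, $\mathcal P_N\not\to\mathcal P_E$.

Suppose next that (20) is infinite. For $x_0=\pm\frac12$ we have the identity

$$(-1)^Ma_\mu e^{i\pi\sqrt Ny_\mu}=2ix_0\,e^{i\pi\sqrt Nw_\mu}.$$

Average over $\mu$ and project onto the direction of $i\hat f(\pi\sqrt N)$. By Hoeffding's inequality, the sign of the result determines $x_0$ with error probability at most $\exp(-N|\hat f(\pi\sqrt N)|^2/2)$. A posterior sample errs at most twice as often as the best detector. This completes the proof of Theorem 1. ∎

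*Example 1.* For uniform noise on $[-A,A]$, integration by parts gives

$$(f_j*\varphi_v)(y)=\frac{e^{ij\Omega A}\varphi_v(y-A)-e^{-ij\Omega A}\varphi_v(y+A)}{2Aij\Omega}+O\Big(\frac{[\varphi_v]_y}{j^2N}\Big).$$

The main term has modulus at least $|\bar\rho'(y)|/(|j|\Omega)$. Thus $\liminf_N\gamma_{2k}\ge E/(\pi k)^2$. Since $\sum_{k\ge1}k^{-2}\sin^2(k\pi\varepsilon)=\pi^2\varepsilon(1-\varepsilon)/2$, the lower limit of (21) is at least $E\varepsilon$.

*Example 2.* Up to scale, $\omega\hat f(\omega)=\sin\omega\prod_{k\ge1}\cos(\omega\vartheta^{-k})$. The product is Lipschitz in $\omega$, so (3) holds exactly when the product tends to zero. By the theorem of Erdős and Salem [9], it fails to do so exactly when $\vartheta$ is a Pisot number other than $2$. (A Pisot number is a real algebraic integer greater than one whose other conjugates have modulus less than one.)

*Example 3.* Absolute continuity gives (3) by the Riemann–Lebesgue lemma. For the second statement, take a smooth nonzero $\chi$ with $0\le\chi\le1$, supported in $[-1,1]$. Take also a smooth compactly supported $\chi_0\ge0$ with $\chi_0\ge1$ on $[0,1]$. Let

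$$f(t)\propto\chi_0(t)+\sum_{k\ge1}\epsilon_k\,\chi(4^kt-2)\cos\omega_kt,\qquad\omega_k=e^{8^k},\quad\epsilon_k=8^k/\omega_k.$$

The summands have disjoint supports that accumulate only at $0$, and $4^k\epsilon_k\to0$. So $f$ is differentiable everywhere. Their Hölder norms of order $\alpha<1$ are $O(\epsilon_k\omega_k^\alpha)$, which is summable.

Before normalization, the $k$th summand contributes $2^{k-1}\int\chi+o(1)$ to $\omega_k\hat f(\omega_k)$. The earlier terms contribute $O(\omega_{k-1}^2/\omega_k)$, by two integrations by parts. The later ones contribute $O(\omega_k\epsilon_{k+1})$. Hence $\omega\hat f(\omega)$ is unbounded.

### H. Mismatched detector

We prove Theorem 3. Suppose that $|\partial_u\theta|\le D_1$ and $|\partial_u^2\theta|\le D_2$. By Taylor's theorem, the odds of $x=1$ against $x=0$ equal

$$\big\langle\exp\big(a^T\sigma/\sqrt N+\delta\big)\big\rangle_0,\qquad\sigma_\mu=\partial_u\log\rho\big(y_\mu\,\big|\,h_\mu^T\xi/\sqrt N\big),\qquad|\delta|\le\frac{1+D_2}2.$$

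Here $a=(a_\mu)_\mu$, and $\langle\cdot\rangle_0$ averages $\xi$ over the detector's posterior given $x=0$, which does not involve $a$.

The matrix $(h_{\mu k}/\sqrt N)$ has operator norm bounded in probability. So $\max_\xi\sum_\mu\sigma_\mu^2/N$ is bounded in probability, with a bound that depends on $\theta$ only through $D_1$.

If $x_0=0$, then $a$ is independent of the outputs and the other chips. Markov's inequality with $\cosh t\le e^{t^2/2}$ bounds the odds from above. Jensen's and Chebyshev's inequalities bound them from below. Together these give

$$|\text{log-odds}|\le D_2/2+O_P(1).\tag{22}$$

The likelihood ratio of the data under $x_0=1$ against $x_0=0$ has second moment at most $e$, because the outputs are shifted by a unit vector. So (22) holds for $x_0=1$ as well. This proves the first assertion.

For the second, let $N_k=2^{2^{k^2}}$ and $\epsilon_k=N_k^{-1}\log N_k$, and let $M_k$ be the number of interferers at $N=N_k$. For $k\ge k_0$ set

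$$\theta(y,u)=\epsilon_k\sin^2\Big(\frac\pi2\big(\sqrt{N_k}\,u-M_k\big)\Big)\qquad\text{if }2^{-k}<y\le2^{1-k},$$

and set $\theta=0$ for all other $y$. For large $k_0$ we have $\theta\le\epsilon$. On the $k$th piece, $\partial_u\theta$ has Hölder norm $O(\epsilon_kN_k^{(1+\alpha)/2})$ of order $\alpha$. This is bounded in $k$ for each $\alpha<1$.

Take $N=N_k$. With only the earlier pieces present, the log-odds are $O(\log N_{k-1})+O_P(1)$ by (22). The later pieces change them by at most $N_k\epsilon_{k+1}=o(1)$. On the $k$th piece, $\theta=\epsilon_kx$ at every possible noiseless output, whatever $\xi$ is.

Given the inputs, the outputs are i.i.d. with a density bounded below on $[0,1]$. With probability tending to one, at least $c2^{-k}N_k$ of them therefore fall in the $k$th piece. That piece then lowers the log-odds by at least

$$c\,2^{-k}\log N_k=c\,2^{k-1}\log N_{k-1}.$$

Hence the log-odds tend to $-\infty$ in probability. ∎

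## V. Conclusion

For the binary CDMA model of Section II, macroscopic decoupling holds for every admissible noise, whereas microscopic decoupling holds exactly when $\hat f(\omega)=o(1/\omega)$. When $\hat f(\omega)=O(1/\omega)$, the kernel (4) gives the complete correction. Under mismatch, uniform smoothness of every order below two can still be insufficient. The differentiability assumptions of [3] are therefore more than a convenience, and neither order can be lowered on the Hölder scale.

The matched failure requires rough noise, and it disappears if $f$ is convolved with any fixed smooth, compactly supported density. We have not determined the criterion for unbounded noise, for other chip distributions, at transition points, or when $q=1$.
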